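# A SHORT PROOF OF THE DE LOS REYES–GONZÁLEZ DIFFERENTIABILITY THEOREM FOR REGULARIZED BINGHAM FLOW IN PIPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** De los Reyes and González proved that, under an assumption on the active sets, the velocity of a regularized Bingham pipe flow is differentiable with respect to the regularization parameter. A short proof of this theorem is given, under a weaker assumption. The kink of the nonlinearity is moved to a place that the solutions do not visit, after which the Lax–Milgram lemma, dominated convergence and one energy estimate suffice. The convergence of the regularized solutions and the formulas for the derivatives of the value functional are also reproved. Of these, only the second derivative requires the assumption. Finally, it is shown that the assumption can be dropped for a constant pressure drop, but not for every bounded one.

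**Mathematics Subject Classification.** 47J20, 76A10, 49K40, 35J62.

*Keywords and phrases.* Bingham fluids, variational inequalities of second kind, path-following methods, sensitivity analysis.

## 1. INTRODUCTION

A Bingham material remains rigid until the stress reaches a yield value, and flows viscously beyond it. Its steady flow along a pipe is governed by a variational inequality of the second kind, whose classical theory can be found in [7, 12].

In [5], De los Reyes and González regularize the dual of this inequality by a Tikhonov term with parameter $\gamma$, and update $\gamma$ by a path-following strategy modeled on [9]. A general duality framework for such inequalities is developed in [6]. The central analytical result of [5] is Theorem 3.6: under Assumption 3.3 of that paper, the path $\gamma\mapsto y_\gamma\in H_0^1(\Omega)$ of regularized velocities is differentiable, and its derivative solves a linear elliptic equation. The proof there goes through a Lipschitz estimate in $W^{1,p}$ with $p>2$, a lemma on the measure of the sets where activity changes, and the Newton differentiability of the Euclidean norm. An appendix then passes to the limit in the difference quotients on four subsets of the domain.

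A different scheme is common in nonsmooth sensitivity analysis. One solves the linearized problem first, builds an approximate solution from it, and controls the error by monotonicity. See [3], Section 2, and [1], Section 6.1, for semilinear equations, and [13], Theorem 12, for generalized equations. We borrow this scheme. At a kink, however, it leads to a nonlinear linearized problem and to one-sided derivatives only. This matters here, because the assumption in [5] does not require the set where the solution sits on the kink to be null.

In this paper, we observe that the assumption allows the nonlinearity to be changed on that set, without changing the nearby solutions, so that it becomes differentiable where it is evaluated. We have not found this device in the literature. It gives the two-sided derivative and its linear equation at once, under a weaker hypothesis than that of [5], and it gives the derivative of the multiplier as well (Theorem 3.2). The proof uses no regularity theory, weak limits or subsequences, and no result of [5]. The $H^2$ and $W^{1,p}$ estimates that serve as tools in [5] are neither needed nor reproved.

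Section 2 introduces the problem and gives a short proof of the convergence theorem of [5]. Section 3 contains the main proof, which depends only on Section 2.1, and then treats the value functional. Section 4 tests the hypotheses on two examples. The Appendix proves a supplement that the main proof does not use: for a constant pressure drop, our hypothesis always holds.

## 2. PROBLEM STATEMENT AND REGULARIZATION

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, let $f\in L^2(\Omega)$ be the pressure drop, and let $\mu>0$ and $g>0$ be the viscosity and the yield stress. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for those of $L^2(\Omega)$ and $\mathbf L^2(\Omega):=L^2(\Omega)^2$. The space $H_0^1(\Omega)$ is normed by $\|\nabla v\|$.

Put $a(y,v):=\mu(\nabla y,\nabla v)$ and $j(v):=\int_\Omega|\nabla v|\,dx$. The velocity $\bar y\in H_0^1(\Omega)$ is defined by

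$$a(\bar y,v-\bar y)+gj(v)-gj(\bar y)\ge (f,v-\bar y)\quad\text{for all }v\in H_0^1(\Omega). \tag{2.1}$$

Adding the inequalities for two solutions shows that there is at most one.

### 2.1. The regularized system

For $\gamma>0$, the regularized problem of [5] is

$$\min_{y\in H_0^1(\Omega)}J_\gamma(y):=\frac12a(y,y)+\int_\Omega\psi_\gamma(\nabla y)\,dx-(f,y),\qquad \psi_\gamma(\zeta):=\int_0^{|\zeta|}\min(\gamma t,g)\,dt .$$

Let $P(\zeta):=g\zeta/\max(g,|\zeta|)$ be the projection of $\mathbb R^2$ onto the closed disc of radius $g$. Then $\nabla\psi_\gamma(\zeta)=P(\gamma\zeta)$. The functional $J_\gamma$ is continuous, coercive, strictly convex and Gâteaux differentiable. Hence it has a unique minimizer $y_\gamma$, which is characterized by

$$a(y_\gamma,v)+(q_\gamma,\nabla v)=(f,v)\quad\text{for all }v\in H_0^1(\Omega),\qquad q_\gamma=P(\gamma\nabla y_\gamma). \tag{$\mathcal S_\gamma$}$$

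The active, inactive and threshold sets are

$$\mathcal A_\gamma:=\{\gamma|\nabla y_\gamma|\ge g\},\qquad \mathcal I_\gamma:=\Omega\setminus\mathcal A_\gamma,\qquad \mathcal K_\gamma:=\{\gamma|\nabla y_\gamma|=g\}\subset\mathcal A_\gamma .$$

### 2.2. The dual problem and convergence

Let $\mathcal C:=\{p\in\mathbf L^2(\Omega):|p|\le g\text{ a.e.}\}$. For $p\in\mathcal C$, let $y(p)\in H_0^1(\Omega)$ solve $a(y(p),v)+(p,\nabla v)=(f,v)$ for all $v\in H_0^1(\Omega)$. Up to sign, the dual problem of [5] and its regularization consist in minimizing

$$F_t(p):=\tfrac12a(y(p),y(p))+\tfrac t2\|p\|^2$$

over $\mathcal C$, with $t=0$ and $t=1/\gamma$ respectively. By convexity, for $p,q\in\mathcal C$ and $t\ge0$,

$$F_t(p)-F_t(q)\ge a(y(p)-y(q),y(q))+t(q,p-q)=-(\nabla y(q)-tq,\,p-q). \tag{2.2}$$

Since $P$ is a projection, $(\mathcal S_\gamma)$ gives $y_\gamma=y(q_\gamma)$ and

$$(\nabla y_\gamma-\gamma^{-1}q_\gamma,\,p-q_\gamma)\le0\quad\text{for all }p\in\mathcal C. \tag{2.3}$$

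So $q_\gamma$ is the unique minimizer of the strictly convex functional $F_{1/\gamma}$ over $\mathcal C$.

The next result contains Theorem 2.5 of [5] and the $H_0^1$ part of Theorem 3.2 there. Its proof is the argument of Crandall and Pazy [4] for Yosida approximations.

**Theorem 2.1.** *For every $M>0$, the map $\gamma\mapsto(y_\gamma,q_\gamma)\in H_0^1(\Omega)\times\mathbf L^2(\Omega)$ is Lipschitz continuous on $[M,\infty)$. As $\gamma\to\infty$, it converges strongly to a pair $(\bar y,\bar q)$, where $\bar y$ solves (2.1) and $\bar q$ solves the dual problem.*

*Proof.* Let $s>\gamma$. Subtracting $(\mathcal S_\gamma)$ from $(\mathcal S_s)$ and testing with $y_s-y_\gamma$ gives

$$\mu\|\nabla(y_s-y_\gamma)\|^2=-(q_s-q_\gamma,\nabla(y_s-y_\gamma)).$$

In particular, $\mu\|\nabla(y_s-y_\gamma)\|\le\|q_s-q_\gamma\|$, so it suffices to estimate the multipliers. Add (2.3) with $p=q_s$ to the same inequality for $s$ with $p=q_\gamma$. By the last identity, the sum implies $(s^{-1}q_s-\gamma^{-1}q_\gamma,\,q_s-q_\gamma)\le0$. This is equivalent to

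$$\|q_s-q_\gamma\|^2\le\frac{s-\gamma}{s+\gamma}\left(\|q_s\|^2-\|q_\gamma\|^2\right). \tag{2.4}$$

Elements of $\mathcal C$ have norm at most $G:=g\operatorname{meas}(\Omega)^{1/2}$. The bracket in (2.4) is therefore at most $2G\|q_s-q_\gamma\|$, and $\|q_s-q_\gamma\|\le G(s-\gamma)/M$ for $\gamma\ge M$.

By (2.4), the bounded function $\gamma\mapsto\|q_\gamma\|$ is nondecreasing, so it has a limit. By (2.4) again, $q_\gamma$ is Cauchy as $\gamma\to\infty$. Hence $q_\gamma\to\bar q\in\mathcal C$ and $y_\gamma\to\bar y:=y(\bar q)$ strongly.

In the limit, (2.3) becomes $(\nabla\bar y,p-\bar q)\le0$ for all $p\in\mathcal C$. By (2.2), $\bar q$ minimizes $F_0$. Maximizing over $p$ also gives $gj(\bar y)\le(\bar q,\nabla\bar y)$. Consequently,

$$a(\bar y,v-\bar y)-(f,v-\bar y)=(\bar q,\nabla\bar y)-(\bar q,\nabla v)\ge gj(\bar y)-gj(v),$$

which is (2.1). $\square$

## 3. DIFFERENTIABILITY OF THE PATH

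### 3.1. The primal-dual path

Fix $\gamma>0$. The hypothesis made in [5], as Assumption 3.3, is the following.

**Assumption 3.1.** There are $\varepsilon_1,\varepsilon_2,r>0$ such that, whenever $|s-\gamma|<r$, the sets

$$\{x\in\mathcal A_s\cap\mathcal I_\gamma:\ s|\nabla y_s|-\gamma|\nabla y_\gamma|<\varepsilon_1\},\qquad \{x\in\mathcal A_\gamma\cap\mathcal I_s:\ \gamma|\nabla y_\gamma|-s|\nabla y_s|<\varepsilon_2\}$$

have measure zero.

We need only the second condition, and only on $\mathcal K_\gamma$. That is, we assume that there are $\varepsilon\in(0,g)$ and $r\in(0,\gamma)$ such that

$$\operatorname{meas}\{x\in\mathcal K_\gamma:\ g-\varepsilon<s|\nabla y_s(x)|<g\}=0\quad\text{whenever }|s-\gamma|<r. \tag{H}$$

For $\varepsilon\le\varepsilon_2$, the set in (H) lies in the second set of Assumption 3.1, so that assumption implies (H). Condition (H) also holds whenever $\operatorname{meas}(\mathcal K_\gamma)=0$.

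Put $z:=\gamma\nabla y_\gamma$ and define

$$D:=I\quad\text{on }\mathcal I_\gamma,\qquad D:=\frac g{|z|}\Big(I-\frac{zz^\top}{|z|^2}\Big)\quad\text{on }\mathcal A_\gamma .$$

This matrix is symmetric, $0\le D\le I$, and $Dz=0$ on $\mathcal A_\gamma$.

**Theorem 3.2.** *Suppose that (H) holds at $\gamma$. Then $s\mapsto(y_s,q_s)\in H_0^1(\Omega)\times\mathbf L^2(\Omega)$ is differentiable at $\gamma$. The derivative $\dot y_\gamma$ is the unique solution $w\in H_0^1(\Omega)$ of*

$$a(w,v)+g\int_{\mathcal A_\gamma}\Big\langle\frac{\nabla w}{|\nabla y_\gamma|}-\frac{\langle\nabla y_\gamma,\nabla w\rangle}{|\nabla y_\gamma|^3}\nabla y_\gamma,\nabla v\Big\rangle dx+\int_{\mathcal I_\gamma}\langle\nabla y_\gamma+\gamma\nabla w,\nabla v\rangle\,dx=0 \tag{3.1}$$

*for all $v\in H_0^1(\Omega)$, and $\dot q_\gamma=D(\nabla y_\gamma+\gamma\nabla\dot y_\gamma)$.*

In particular, if Assumption 3.1 holds at each $\gamma\in[M,\infty)$, the path is differentiable on $[M,\infty)$ and (3.1) holds there. This is Theorem 3.6 of [5].

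*Proof.* **Moving the kink.** Let $\varphi$ be the continuous function on $[0,\infty)$ that equals $t$ on $[0,g-\varepsilon]$, equals $g$ on $[g-\varepsilon/2,\infty)$, and is affine in between. Define

$$N(x,\zeta):=\varphi(|\zeta|)\frac{\zeta}{|\zeta|}\quad\text{for }x\in\mathcal K_\gamma,\qquad N(x,\zeta):=P(\zeta)\quad\text{for }x\notin\mathcal K_\gamma,$$

with $N(x,0):=0$. We omit $x$ from the notation. This map has three properties.

(a) *$N$ is monotone and $2$-Lipschitz in $\zeta$.* Indeed, it is the gradient of a convex radial function, and the eigenvalues of its Jacobian lie in $[0,2]$. On $\mathcal K_\gamma$ they are $\varphi'(|\zeta|)$ and $\varphi(|\zeta|)/|\zeta|$.

(b) *$N$ is differentiable at $z(x)$, with Jacobian $D(x)$.* Indeed, near $z(x)$ it equals $\zeta$ if $x\in\mathcal I_\gamma$, and $g\zeta/|\zeta|$ if $x\in\mathcal A_\gamma$. The latter is true on $\mathcal K_\gamma$ too, because $\varphi$ is constant near $g$.

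(c) *$q_s=N(s\nabla y_s)$ a.e. for $|s-\gamma|<r$.* Indeed, $N$ differs from $P$ only when $x\in\mathcal K_\gamma$ and $g-\varepsilon<|\zeta|<g$, and (H) excludes this for $\zeta=s\nabla y_s(x)$.

**The linear equation.** Since $D\nabla y_\gamma=0$ on $\mathcal A_\gamma$, equation (3.1) reads

$$a(w,v)+(Dk,\nabla v)=0,\qquad k:=\nabla y_\gamma+\gamma\nabla w. \tag{3.2}$$

As $0\le D\le I$, the Lax–Milgram lemma provides a unique solution $w$.

**The error estimate.** Let $s=\gamma+h$ with $0<|h|<\min(r,1)$, and set $\tilde y:=y_\gamma+hw$. Then $s\nabla\tilde y=z+hk+h^2\nabla w$. Consider the remainder

$$\rho_h:=N(s\nabla\tilde y)-N(z)-hDk .$$

By (b), $\rho_h/h\to0$ pointwise as $h\to0$. By (a), $|\rho_h/h|\le3|k|+2|\nabla w|$. Dominated convergence gives $\|\rho_h\|=o(|h|)$.

From $(\mathcal S_s)$ subtract $(\mathcal S_\gamma)$ and $h$ times (3.2). By (c), the error $e:=y_s-\tilde y$ satisfies

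$$a(e,v)+\big(N(s\nabla y_s)-N(s\nabla\tilde y),\nabla v\big)=-(\rho_h,\nabla v).$$

For $v=e$, the second term is nonnegative by (a). Therefore

$$\mu\|\nabla(y_{\gamma+h}-y_\gamma-hw)\|\le\|\rho_h\|=o(|h|),$$

that is, $\dot y_\gamma=w$. Finally, (a) and (c) give $\|q_s-q_\gamma-hDk\|\le2s\|\nabla e\|+\|\rho_h\|=o(|h|)$. $\square$

In all the computations of [5] the pressure drop is constant. In that case the theorem needs no hypothesis on the active sets.

**Proposition 3.3.** *If $f$ is constant, then $\operatorname{meas}(\mathcal K_\gamma)=0$ for every $\gamma>0$. Hence the conclusions of Theorem 3.2 hold at every $\gamma>0$.*

*Proof.* See the Appendix. $\square$

### 3.2. Path value functional

The update rule of [5] is built on the derivatives of $V(\gamma):=J_\gamma(y_\gamma)$. The following statement contains Propositions 3.7 and 3.8 of that paper. The first derivative is obtained by the usual envelope argument.

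**Proposition 3.4.** *The function $V$ is concave and continuously differentiable on $(0,\infty)$, with*

$$\dot V(\gamma)=\frac{\|q_\gamma\|^2}{2\gamma^2}=\frac{g^2}{2\gamma^2}\operatorname{meas}(\mathcal A_\gamma)+\frac12\int_{\mathcal I_\gamma}|\nabla y_\gamma|^2dx .$$

*If (H) holds at $\gamma$, then $V$ is twice differentiable at $\gamma$, and*

$$\ddot V(\gamma)=-\frac{g^2}{\gamma^3}\operatorname{meas}(\mathcal A_\gamma)+\int_{\mathcal I_\gamma}\langle\nabla y_\gamma,\nabla\dot y_\gamma\rangle\,dx\le0 .$$

*Proof.* For fixed $\zeta$, the function $\gamma\mapsto\psi_\gamma(\zeta)$ is concave, with derivative $\frac12\min(|\zeta|,g/\gamma)^2=|P(\gamma\zeta)|^2/(2\gamma^2)$. Put $d(\gamma):=\|q_\gamma\|^2/(2\gamma^2)$. Then $V(s)\le J_s(y_\gamma)\le V(\gamma)+d(\gamma)(s-\gamma)$ for all $s,\gamma>0$. Exchanging $s$ and $\gamma$, we obtain

$$d(s)(s-\gamma)\le V(s)-V(\gamma)\le d(\gamma)(s-\gamma).$$

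Thus $d$ is nonincreasing. It is continuous by Theorem 2.1, so $\dot V=d$ and $V$ is concave.

Under (H), Theorem 3.2 gives

$$\ddot V(\gamma)=\int_\Omega\big(\gamma^{-2}\langle q_\gamma,\dot q_\gamma\rangle-\gamma^{-3}|q_\gamma|^2\big)\,dx .$$

On $\mathcal A_\gamma$ we have $Dq_\gamma=0$ and $|q_\gamma|=g$, so the integrand is $-g^2/\gamma^3$. On $\mathcal I_\gamma$ we have $q_\gamma=\gamma\nabla y_\gamma$ and $\dot q_\gamma=\nabla y_\gamma+\gamma\nabla\dot y_\gamma$, so it is $\langle\nabla y_\gamma,\nabla\dot y_\gamma\rangle$. The sign follows from concavity. $\square$

**Remark 3.5.** These proofs avoid two steps of [5] that call for further justification. Remark 3.2 there passes from weak accumulation points in $W_0^{1,p}(\Omega)$ to strong ones in $H_0^1(\Omega)$, although this embedding is not compact. Also, the sign of $\ddot V$ is obtained there with the test function $\dot y_\gamma\chi_{\mathcal I_\gamma}$, which need not belong to $H_0^1(\Omega)$.

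## 4. EXAMPLES

Let $\Omega=\{|x|<R\}$, and let $\tau:[0,R]\to[0,\infty)$ be Lipschitz with $\tau(0)=0$. Take the bounded function $f:=\operatorname{div}(\tau(|x|)x/|x|)$. Then

$$y_\gamma(x)=\int_{|x|}^R\max\Big\{\frac{\tau(t)}{\mu+\gamma},\frac{\tau(t)-g}{\mu}\Big\}\,dt, \tag{4.1}$$

because this function satisfies $\mu\nabla y_\gamma+P(\gamma\nabla y_\gamma)=-\tau(|x|)x/|x|$. The active set is $\{\tau(|x|)\ge g(1+\mu/\gamma)\}$.

### 4.1. Example 1

Let $f>0$ be constant, so that $\tau(t)=ft/2$. Put $R_\gamma:=2g(1+\mu/\gamma)/f$ and suppose that $R_\gamma<R$. Then $\mathcal K_\gamma$ is the circle of radius $R_\gamma$, and (H) holds.

On the other hand, for $s$ slightly below $\gamma$, the set $\mathcal A_\gamma\cap\mathcal I_s$ is the annulus $\{R_\gamma\le|x|<R_s\}$, which has positive measure. By (4.1), $\gamma|\nabla y_\gamma|-s|\nabla y_s|\to0$ uniformly as $s\to\gamma$. Hence Assumption 3.1 fails. With the data of [5], Section 5.2, this happens for every $\gamma\ge1$.

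### 4.2. Example 2

Let $R=1$, fix $\gamma_0>0$, and take $\tau(t)=\tau_0\min(2t,1)$ with $\tau_0:=g(1+\mu/\gamma_0)$. On the annulus $\{1/2<|x|<1\}$, formula (4.1) gives

$$\nabla y_\gamma=-\frac{\tau_0}{\mu+\min(\gamma,\gamma_0)}\,\frac x{|x|}.$$

This has a corner at $\gamma=\gamma_0$, so the path is not differentiable there.

### 4.3. Conclusions

- The differentiability theorem of [5] holds under condition (H), which is strictly weaker than the original assumption (Theorem 3.2 and Example 1).
- Strong convergence of the path and the formula for $\dot V$ require no hypothesis on the active sets (Theorem 2.1 and Proposition 3.4).
- For constant $f$, the path is differentiable at every $\gamma>0$. For general bounded $f$ this can fail (Proposition 3.3 and Example 2).

## A. APPENDIX

The argument compares quadratic growth with faster decay at a density point, in the spirit of the theory of the obstacle problem [2]. It uses Bernstein's observation that $|\nabla y|^2$ is a subsolution, and Moser's logarithmic test function [11]. Interior regularity is obtained by the standard difference quotient method (see, e.g., [10]).

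We also use the De Giorgi–Moser local maximum principle ([8], Theorem 8.17) in the following form. Let $B_r\subset B_{2r}$ be concentric discs in $\mathbb R^2$, and let $E$ be a measurable symmetric matrix with $\mu I\le E\le\Lambda I$. If $u\in H^1(B_{2r})$ satisfies $\int\langle E\nabla u,\nabla v\rangle\,dx\le0$ for all nonnegative $v\in C_c^\infty(B_{2r})$, then

$$\operatorname*{ess\,sup}_{B_r}u\le c_1r^{-1}\|u^+\|_{L^2(B_{2r})}, \tag{A.1}$$

where $c_1$ depends only on $\Lambda/\mu$.

*Proof of Proposition 3.3.* If $f=0$, then $y_\gamma=0$ and there is nothing to prove. Let $f\ne0$, and write $y:=y_\gamma$, $\mathcal K:=\mathcal K_\gamma$ and $\Lambda:=\mu+\gamma$. The map $\Phi(\zeta):=\mu\zeta+P(\gamma\zeta)$ is $\Lambda$-Lipschitz and strongly monotone with constant $\mu$, and $-\operatorname{div}\Phi(\nabla y)=f$.

**A strict subsolution.** Let $\delta$ denote a difference quotient in a coordinate direction, with small step, and let $\eta\in C_c^\infty(\Omega)$. Since $f$ is constant, $(\delta\Phi(\nabla y),\nabla(\eta^2\delta y))=0$. This yields $\mu\|\eta\nabla\delta y\|\le2\Lambda\|(\delta y)\nabla\eta\|$, so $y\in H^2_{\rm loc}(\Omega)$.

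Put $u_i:=\partial_iy$. The gradient of $|z|$ vanishes a.e. on its level set $\mathcal K$. Hence the chain rule applied to $P(z)=gz/\max(g,|z|)$ gives $\partial_iP(z)=D\,\partial_iz$ a.e. It follows that

$$\partial_i\Phi(\nabla y)=E\nabla u_i,\qquad E:=\mu I+\gamma D,\qquad \mu I\le E\le\Lambda I .$$

The equation now gives $|f|\le\Lambda(|\nabla u_1|+|\nabla u_2|)$ a.e., and therefore

$$\sum_i\langle E\nabla u_i,\nabla u_i\rangle\ge c_0:=\frac{\mu f^2}{2\Lambda^2}>0 .$$

Differentiating the equation gives $(E\nabla u_i,\nabla v)=0$ for all $v\in H^1(\Omega)$ with compact support. By (A.1) applied to $\pm u_i$, the $u_i$ are locally bounded. Thus $\theta:=\frac12(|\nabla y|^2-g^2/\gamma^2)$ lies in $H^1_{\rm loc}\cap L^\infty_{\rm loc}$, and $\mathcal K=\{\theta=0\}$. Testing the equation for $u_i$ with $u_iv$ and summing over $i$, we get

$$(E\nabla\theta,\nabla v)\le-c_0\int_\Omega v\,dx \tag{A.2}$$

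for all bounded nonnegative $v\in H^1(\Omega)$ with compact support.

**Decay at a density point.** Suppose that $\operatorname{meas}(\mathcal K)>0$, and let $x_0\in\Omega$ be a density point of $\mathcal K$. For small discs $B_r$ centered at $x_0$, put $m(r):=\operatorname{ess\,sup}_{B_r}\theta\ge0$. By (A.1) and (A.2),

$$m(r)\le c_1r^{-1}\operatorname{meas}(B_{2r}\setminus\mathcal K)^{1/2}\,m(2r).$$

The factor in front of $m(2r)$ tends to zero with $r$, so it is at most $1/8$ for $r\le r_0$. Along $r_n:=2^{-n}r_0$ we thus have $m(r_n)=O(r_n^3)$.

**Quadratic growth.** Let $\eta:=\min\{1,(2-|x-x_0|/r)^+\}$ and $\sigma>0$. On $B_{2r}$, put $U:=m(2r)+\sigma-\theta\ge\sigma$ and $\xi:=\eta\nabla U/U$. Taking $v=\eta^2/U$ in (A.2), extended by zero, we find

$$c_0\int_{B_{2r}}\frac{\eta^2}U\,dx\le\int_{B_{2r}}\big(2\langle E\xi,\nabla\eta\rangle-\langle E\xi,\xi\rangle\big)\,dx\le\int_{B_{2r}}\langle E\nabla\eta,\nabla\eta\rangle\,dx\le3\pi\Lambda .$$

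On $\mathcal K\cap B_r$ we have $\eta=1$ and $U=m(2r)+\sigma$. Letting $\sigma\to0$ gives

$$c_0\operatorname{meas}(\mathcal K\cap B_r)\le3\pi\Lambda\,m(2r).$$

Since $x_0$ is a density point, $m(r)\ge cr^2$ for some $c>0$ and all small $r$. This contradicts $m(r_n)=O(r_n^3)$. $\square$
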